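# The convergence radius and the order of the block Rayleigh quotient iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fattebert's block Rayleigh quotient iteration for the $p$ lowest eigenpairs of $Au=\lambda Bu$, where $B$ is symmetric positive definite and $B^{-1}A$ is symmetric. Let $g$ be the gap above the wanted eigenvalues, $\kappa$ the condition number of $B$, and $\alpha\le g$ the half-width of the window of Ritz values projected out of each correction equation. We prove convergence whenever the total error of the initial Ritz values is below an absolute constant times $\min\{\alpha/\sqrt\kappa,\ g/\kappa\}$. In the worst case this radius is optimal up to the constant. The convergence is cubic if $A$ is symmetric and can be exactly quadratic otherwise. If $B=I$ and all Ritz vectors are projected out, the radius is exactly $g/2$, and the sharp cubic bound known for $p=1$ holds for every $p$. We also prove local quadratic convergence of the Petrov–Galerkin version for arbitrary $A$, provided $\alpha$ is not the distance between two wanted eigenvalues.

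**Key words.** Subspace iteration, Rayleigh quotient iteration, basin of attraction, Newton's method, Rayleigh–Ritz procedure.

**AMS subject classifications.** 65F15.

## 1. Introduction

Electronic structure calculations lead to eigenvalue problems

$$Au=\lambda Bu$$

in which many of the lowest eigenpairs are wanted, the eigenvalues are clustered, and the norm of $B^{-1}A$ grows as the mesh is refined. The Block Rayleigh Quotient Iteration (BRQI) of Fattebert [8] corrects each Ritz vector by a shifted linear solve. A window of neighbouring Ritz vectors is projected out of each solve to keep it well conditioned.

The main theorem of [8], Theorem 4.9, gives quadratic convergence in an unspecified neighbourhood of the wanted subspace. Its proof needs an initial angle whose sine is at most $\triangle/(16\sqrt p\,\|B^{-1}A\|)$. Here $\triangle$ is the length of eigenvalue-free intervals required at the edges of all windows. Section 5 of [8] identifies two remaining difficulties: $\triangle$ may be very small, and the proof does not cover the Petrov–Galerkin version used in practice.

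For $B=I$, more is known about the two extreme windows. Windows with one element give the Grassmann–Rayleigh quotient iteration, which is locally cubic [1]. Full windows give the block Newton, or Newton–Grassmann, method [6, 11], which is also locally cubic; see [2], where basins of attraction are compared. For nonsymmetric matrices, quadratic convergence of block Newton methods is studied in [4, 5, 14]. A recent analysis of a block Jacobi–Davidson method with a nonsymmetric projected matrix is [7]. To our knowledge, the neighbourhoods in these results are either unspecified or given by sufficient conditions on an angle or a residual.

A sharp result is available for one vector. If the Rayleigh quotient satisfies $\theta<(\lambda_1+\lambda_2)/2$, then one step of the classical iteration gives

$$\frac{\theta^+-\lambda_1}{\lambda_2-\theta^+}\le\Big(\frac{\theta-\lambda_1}{\lambda_2-\theta}\Big)^3. \tag{1.1}$$

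This follows from Knyazev [10, Theorem 1.1.1]; see also Notay [12].

We measure a subspace by the total error $\eta$ of its Ritz values and obtain the following results.

* Theorem 4.2 gives an explicit radius and explicit rates for BRQI, with windows that may overlap and change at every step. The quantity $\triangle$ disappears. Apart from the window parameters, the constants involve only the gap $g$ and the condition number of $B$. The order is three when $A$ is symmetric.
* For windows of half-width at most $g$, this radius is optimal in the worst case up to an absolute factor (Proposition 4.3). For nonsymmetric $A$ the order can be exactly two (Proposition 2.3).
* For $B=I$ and full windows, (1.1) extends to every block size. The radius $\eta<g/2$ and the cubic bound are both sharp for every symmetric matrix with $g>0$ (Theorem 4.4).
* The Petrov–Galerkin version converges locally quadratically, even for complex or defective eigenvalues, if no wanted eigenvalue lies on the edge of a limiting window (Theorem 4.5).

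Section 2 describes the algorithm. Section 3 collects estimates for Ritz elements, and Section 4 contains the convergence results. Section 5 records their limits. Auxiliary proofs are in the appendices.

**Notations and general assumptions.** Except in §4.4, the matrices are real of order $N$, $B$ is symmetric positive definite, and $S=B^{-1}A$ is symmetric. The eigenvalues of $S$ are $\lambda_1\le\dots\le\lambda_N$, with orthonormal eigenvectors $x_i$. We put

$$g=\lambda_{p+1}-\lambda_p>0,\qquad L=\lambda_N-\lambda_1,\qquad \kappa=\|B\|\,\|B^{-1}\|,\qquad \tau=\frac{\kappa-1}{2\sqrt\kappa}.$$

Note that $\sqrt\kappa/2\le1+\tau\le\sqrt\kappa$. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $\operatorname{ran}$ denotes a column space.

Let $\mathcal E_0=\operatorname{Span}\{x_1,\dots,x_p\}$, with orthogonal projector $\Pi$. For a $p$-dimensional subspace $\mathcal W$ with orthogonal projector $P$ and Ritz values $\theta_1\le\dots\le\theta_p$, define

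$$\delta=\|P-\Pi\|,\qquad \eta=\sum_{j=1}^p(\theta_j-\lambda_j),\qquad \varepsilon=\sqrt{\eta/g},\qquad \sigma=\min\{\tau,\ \|B^{-1}\|\,\|(I-P)BP\|\}.$$

We call $\eta$ the *energy error*. An index $+$ or $k$ refers to the subspace $\mathcal W^+$ or $\mathcal W^k$.

## 2. The Block Rayleigh Quotient Iteration method

### 2.1. The algorithm

**Algorithm 2.1** (one step of BRQI [8]). Let $\mathcal W$ have dimension $p$.

1. Compute the Ritz pairs $(\theta_j,u_j)$ of $S$ in $\mathcal W$, with orthonormal $u_j$.
2. For each $j$, choose a window $J_j\subset\{1,\dots,p\}$ containing $j$, and put $\mathcal W_j=\operatorname{Span}\{u_i:i\in J_j\}$.
3. For each $j$, find $z_j$ such that
$$(A-\theta_jB)(u_j+z_j)\in B\mathcal W_j,\qquad z_j\perp B\mathcal W_j. \tag{2.1}$$
4. Put $\mathcal W^+=\operatorname{Span}\{u_1+z_1,\dots,u_p+z_p\}$.

The step is *well defined* if each system (2.1) has a unique solution and $\dim\mathcal W^+=p$. Repeating it gives the sequence $\mathcal W^k$.

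**Assumption 2.2.** There are constants $0<\alpha\le\infty$ and $0\le\omega<\infty$ such that, at every step,

$$|\theta_i-\theta_j|\ge\alpha\quad(i\notin J_j),\qquad |\theta_i-\theta_j|\le\omega\quad(i\in J_j).$$

The *threshold rule* $J_j=\{i:|\theta_i-\theta_j|\le\alpha\}$ satisfies this assumption with $\omega=\alpha$, whatever the spectrum. Algorithm 4.8 of [8] is this rule with some $\alpha<g$. *Full windows*, $J_j=\{1,\dots,p\}$, satisfy it with $\alpha=\infty$ and $\omega=L$.

**Remark 2.1.** The first condition in (2.1) says that $(S-\theta_j)(u_j+z_j)\in\mathcal W_j$. Two variants therefore reduce to the case $B=I$, and all our results for that case apply to them.

(a) Replace the constraint $z_j\perp B\mathcal W_j$ by $z_j\perp\mathcal W_j$. The iterates are then those of the pair $(S,I)$, although the linear systems involve only $A$ and $B$.

(b) Suppose that $A$ is symmetric, without requiring symmetry of $B^{-1}A$, and use the Ritz pairs of the pencil $(A,B)$ in Step 1. The substitution $u\mapsto B^{1/2}u$ gives Algorithm 2.1 for the pair $(B^{-1/2}AB^{-1/2},I)$.

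### 2.2. Example

Take $p=2$, the threshold rule with $\alpha=3/2$, and

$$S=\begin{pmatrix}0&0&0\\0&1&0\\0&0&3\end{pmatrix},\qquad B=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},\qquad A=BS.$$

This problem satisfies the hypotheses of [8]. It shows that the cubic order known for $B=I$ can be lost.

**Proposition 2.3.** *For this problem there are constants $c,c'>0$ and an open set of starting subspaces, with $\mathcal E_0$ in its closure, on which $\delta_k\to0$ and $c\,\delta_k^2\le\delta_{k+1}\le c'\delta_k^2$ for all $k$.*

The proof is in Appendix B.1. By Remark 2.1(a) and Theorem 4.2, changing the constraint restores cubic convergence.

## 3. Some properties of the Ritz elements

Let $U=(u_1,\dots,u_p)$, and let the columns of $V$ be an orthonormal basis of $\mathcal W^\perp$. Put

$$\Theta=U^TSU=\operatorname{diag}(\theta_j),\qquad M=V^TSV,\qquad R=V^TSU=(r_1,\dots,r_p).$$

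The residual norm $\|R\|_F$ does not depend on the choice of orthonormal bases. When $\eta<g/2$, write $\varepsilon=\sin\varphi$ with $0\le\varphi<\pi/4$, and put

$$d=g-2\eta,\qquad t=\frac{\sqrt{\eta(g-\eta)}}{d}=\frac12\tan2\varphi. \tag{3.1}$$

### 3.1. Estimates in terms of the energy error

We apply classical one-vector arguments, including Temple's inequality [13], in the exterior power $\Lambda^p\mathbb R^N$; see [3] for this construction. Let $\phi(\mathcal W,\mathcal W')\in[0,\pi/2]$ be the angle between the lines $\Lambda^p\mathcal W$ and $\Lambda^p\mathcal W'$. It satisfies the triangle inequality, and its cosine is the product of the cosines of the principal angles.

**Lemma 3.1.** *Let $\phi=\phi(\mathcal W,\mathcal E_0)$.*

(i) $\delta\le\sin\phi\le\varepsilon\le\sqrt{pL/g}\;\delta$.

(ii) $\eta(g-\eta)\le\|R\|_F^2$. *If $\phi<\pi/2$, then also $\eta\le\|R\|_F\tan\phi$.*

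(iii) *If $\eta<g/2$, then $d_j:=\lambda_{\min}(M)-\theta_j\ge d$ for all $j$. Moreover, with $\mu_j=r_j^T(M-\theta_j)^{-1}r_j$,*

$$\mu:=\sum_{j=1}^p\mu_j\le t^2d.$$

*Proof.* Define a symmetric operator on $\Lambda^p\mathbb R^N$ by

$$H(v_1\wedge\dots\wedge v_p)=\sum_j v_1\wedge\dots\wedge Sv_j\wedge\dots\wedge v_p-(\operatorname{tr}\Theta)\,v_1\wedge\dots\wedge v_p.$$

Its two smallest eigenvalues are $-\eta$ and $g-\eta$. The first has eigenvector $\psi_0=x_1\wedge\dots\wedge x_p$.

Let $\psi=u_1\wedge\dots\wedge u_p$. For an $(N-p)\times p$ matrix $Z$, let $\psi_Z$ be the sum over $j$ of the products obtained from $\psi$ by replacing $u_j$ with $VZe_j$. With the Frobenius inner product for matrices, expansion gives

$$\psi_Z\perp\psi,\qquad \langle\psi_Z,\psi_{Z'}\rangle=\langle Z,Z'\rangle,\qquad H\psi=\psi_R,\qquad \langle\psi_Z,H\psi_Z\rangle=\langle Z,MZ-Z\Theta\rangle.$$

(i) The first inequality follows from the product formula for $\cos\phi$. The second follows from $0=\langle\psi,H\psi\rangle\ge-\eta+g\sin^2\phi$. For the third, write

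$$\eta=\operatorname{tr}\big(S(I-\Pi)P(I-\Pi)\big)-\operatorname{tr}\big(S\,\Pi(I-P)\Pi\big).$$

The two matrices multiplying $S$ are positive semidefinite and have the same trace, which is at most $p\delta^2$. Hence $\eta\le Lp\delta^2$.

(ii) The operator $(H+\eta)(H-g+\eta)$ is positive semidefinite. Its quadratic form at $\psi$ equals $\|R\|_F^2-\eta(g-\eta)$. Also, since $H\psi\perp\psi$,

$$\eta\cos\phi=|\langle\psi_0,H\psi\rangle|\le\|R\|_F\sin\phi.$$

(iii) Let $\|Z\|_F=1$. The compression of $H$ to $\operatorname{Span}\{\psi,\psi_Z\}$ is

$$\begin{pmatrix}0&c_1\\c_1&c_2\end{pmatrix},\qquad c_1=\langle R,Z\rangle,\quad c_2=\langle Z,MZ-Z\Theta\rangle.$$

Write its eigenvalues as $-h_1\le0\le h_2$. Interlacing gives $h_1\le\eta$ and $h_2\ge g-\eta$. Therefore

$$c_2=h_2-h_1\ge d,\qquad \frac{c_1^2}{c_2}=\frac{h_1h_2}{h_2-h_1}\le\frac{\eta(g-\eta)}{d}=t^2d.$$

Taking $Z=ve_j^T$ in the first inequality gives $d_j\ge d$. The maximum of $c_1^2/c_2$ over $Z$ is $\mu$. ∎

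### 3.2. The residual of an updated subspace

The following identity is a block counterpart of the residual computation for the classical iteration [13].

**Lemma 3.2.** *Suppose that $Y=UK+VZ$, with $K$ invertible, and that $SY-Y\Theta=UC$. Put*

$$\hat Z=ZK^{-1},\qquad T=(I+\hat Z^T\hat Z)^{1/2},\qquad \tilde T=(I+\hat Z\hat Z^T)^{1/2}.$$

*In suitable orthonormal bases, the residual of $\mathcal W^+=\operatorname{ran}Y$ is*

$$R_+=-\tilde T^{-1}\hat Z\,CK^{-1}T^{-1}. \tag{3.2}$$

*If $\|\hat Z\|_F\le\pi/2$, then $\phi(\mathcal W,\mathcal W^+)\le\|\hat Z\|_F$.*

*Proof.* The matrices $U_+=YK^{-1}T^{-1}$ and $V_+=(V-U\hat Z^T)\tilde T^{-1}$ are orthonormal bases of $\mathcal W^+$ and its complement. Since $V_+^TY=0$ and $V_+^TU=-\tilde T^{-1}\hat Z$, the product $V_+^TSU_+$ equals the right side of (3.2). Finally,

$$\cos\phi(\mathcal W,\mathcal W^+)=\det T^{-1}\ge e^{-\|\hat Z\|_F^2/2}\ge\cos\|\hat Z\|_F.\qquad∎$$

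## 4. Properties of the algorithm

### 4.1. The correction equations

We estimate the $j$th correction in the energy norm of $M-\theta_j$. This choice keeps $\|S\|$ out of the constants. For $\eta<g/2$, define

$$b=t^2\Big(1+\frac d\alpha\Big),\qquad h=\tau b+\sigma t,\qquad \nu=b+\Big(1+\frac\omega d\Big)h,\qquad q=t^2+\frac\omega d\,h. \tag{4.1}$$

Note that $q\le\nu$.

**Proposition 4.1.** *Suppose that Assumption 2.2 holds, $\eta<g/2$ and $\nu<1/2$. Then the step is well defined, $\mathcal W^+=\operatorname{ran}(U+V\hat Z)$ for some $\hat Z$, and*

$$\|\hat Z\|_F\le\frac t{1-2\nu},\qquad \|R_+\|_F\le\frac q{(1-2\nu)^2}\sqrt{\eta(g-\eta)}. \tag{4.2}$$

*Proof.* Put

$$\beta=\frac1\alpha+\frac1d,\qquad w=1+\frac\omega d,\qquad \ell=\tau\beta\sqrt\mu+\frac\sigma{\sqrt d}.$$

Lemma 3.1(iii) gives

$$\beta\mu\le b,\qquad \ell\sqrt\mu\le h,\qquad \sqrt\mu\,(\beta\sqrt\mu+\sqrt w\,\ell)\le\nu. \tag{4.3}$$

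Let $w_{ij}=\max\{d_i/d_j,\,d_j/d_i\}$. Since $w_{ij}\le1+|\theta_i-\theta_j|/d$, we have

$$w_{ij}\le w\quad(i\in J_j),\qquad w_{ij}\le\beta|\theta_i-\theta_j|\quad(i\notin J_j). \tag{4.4}$$

Every eigenvalue $m$ of $M$ satisfies $(m-\theta_i)/(m-\theta_j)\le\max\{1,d_i/d_j\}$. Consequently,

$$\|(M-\theta_j)^{-1/2}r_i\|^2\le\max\{1,d_i/d_j\}\,\mu_i\le w_{ij}\mu_i. \tag{4.5}$$

*One column.* Fix $j$. To treat (2.1) and its homogeneous version together, let $s\in\{0,1\}$ and suppose that $z=Ua+Vf$ satisfies

$$(S-\theta_j)(su_j+z)\in\mathcal W_j,\qquad z\perp B\mathcal W_j.$$

The first condition is equivalent to

$$(M-\theta_j)f=-R(se_j+a),\qquad (\theta_j-\theta_i)a_i=r_i^Tf\quad(i\notin J_j). \tag{4.6}$$

Let $\zeta=\|(M-\theta_j)^{1/2}f\|$, so that $\sqrt{d_j}\,\|f\|\le\zeta$. By (4.4)–(4.6),

$$\sqrt{w_{ij}}\,|a_i|\le\frac{w_{ij}\sqrt{\mu_i}\,\zeta}{|\theta_i-\theta_j|}\le\beta\sqrt{\mu_i}\,\zeta\qquad(i\notin J_j).$$

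Let $a'$ and $a''$ be the parts of $a$ outside and inside $J_j$. Then $\|a'\|\le\beta\sqrt\mu\,\zeta$. The constraint on $z$ and Lemma A.1 give

$$\|a''\|\le\tau\|a'\|+\sigma\|f\|\le\ell\zeta. \tag{4.7}$$

Combining the two parts, we obtain

$$\Big(\sum_iw_{ij}a_i^2\Big)^{1/2}\le(\beta\sqrt\mu+\sqrt w\,\ell)\,\zeta. \tag{4.8}$$

Now multiply the first equation of (4.6) by $(M-\theta_j)^{-1/2}$. By (4.5), the Cauchy–Schwarz inequality, (4.8) and (4.3),

$$\zeta\le s\sqrt{\mu_j}+\sum_i\sqrt{w_{ij}\mu_i}\,|a_i|\le s\sqrt{\mu_j}+\nu\zeta.$$

For $s=0$ this gives $\zeta=0$, and then $z=0$ by (4.8). The square system (2.1) therefore has a unique solution. For $s=1$ the corresponding value $\zeta_j$ is at most $\sqrt{\mu_j}/(1-\nu)$.

*All columns.* Let $Y$ have columns $u_j+z_j$. Write $Y=UK+VZ$ with $K=I+G$. Then $SY-Y\Theta=UC$, where

$$C_{ij}=(\theta_i-\theta_j)G_{ij}+r_i^TZe_j\quad(i\in J_j),\qquad C_{ij}=0\quad(i\notin J_j).$$

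Put $D=\operatorname{diag}(\sqrt{d_j})$ and $\xi=(\sum_j\zeta_j^2)^{1/2}\le\sqrt\mu/(1-\nu)$. We have $\|ZD\|_F\le\xi$. By (4.8) and (4.3), both $\|G\|_F$ and $\|D^{-1}GD\|_F$ are at most $\nu/(1-\nu)<1$. Thus $K$ is invertible, and

$$\|K^{-1}\|\le\frac{1-\nu}{1-2\nu},\qquad \|D^{-1}K^{-1}D\|\le\frac{1-\nu}{1-2\nu}.$$

This proves that $\dim\mathcal W^+=p$. It also gives the first bound in (4.2), because $\|Z\|_F\le\xi/\sqrt d\le t/(1-\nu)$.

The first inequality in (4.5) gives $|r_i^TZe_j|/\sqrt{d_i}\le\zeta_j\sqrt{\mu_i/d}$. Together with (4.7), this yields

$$\|D^{-1}C\|_F\le\frac{(\sqrt\mu+\omega\ell)\,\xi}{\sqrt d}.$$

Lemma 3.2 now implies

$$\|R_+\|_F\le\big\|(ZD)(D^{-1}K^{-1}D)(D^{-1}C)K^{-1}\big\|_F\le\frac{\mu(\sqrt\mu+\omega\ell)}{\sqrt d\,(1-2\nu)^2}\le\frac{t\,(t^2d+\omega h)}{(1-2\nu)^2}.$$

The last numerator is $q\,td=q\sqrt{\eta(g-\eta)}$. ∎

### 4.2. A convergence theorem

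**Theorem 4.2.** *Suppose that Assumption 2.2 holds, and let*

$$\chi=1+4\tau\Big(1+\frac\omega g\Big),\qquad \rho=\frac1{12}\min\Big\{\frac\alpha\chi,\ \frac g{\chi^2}\Big\}.$$

*If $\eta_0\le\rho$, then every step of BRQI is well defined, $\mathcal W^k\to\mathcal E_0$, and for all $k\ge0$,*

$$\varepsilon_{k+1}\le0.57\,\varepsilon_k, \tag{4.9}$$

$$\varepsilon_{k+1}\le4\sigma_k\frac\omega g\,\varepsilon_k^2+5\Big[1+\tau\omega\Big(\frac1g+\frac1\alpha\Big)\Big]\varepsilon_k^3. \tag{4.10}$$

*Moreover:*

(i) *One always has $\sigma_k\le\tau$, so the convergence is at least quadratic.*

(ii) *If $B\mathcal E_0=\mathcal E_0$, in particular if $A$ is symmetric, then $\sigma_k\le(\kappa-1)\varepsilon_k$ and the convergence is at least cubic.*

(iii) *If $\tau\omega=0$, in particular if $B=I$, then $\varepsilon_{k+1}\le(1+o(1))\,\varepsilon_k^3$ as $k\to\infty$.*

*Proof.* Consider one step with $\eta\le\rho$. Since $\varepsilon^2\le1/(12\chi^2)\le1/12$, (3.1) gives

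$$d\ge\frac{5g}6,\qquad t^2\le1.32\,\varepsilon^2\le\frac{0.11}{\chi^2},\qquad t^2d\le1.1\,\eta.$$

Hence

$$t\le\frac1{3\chi},\qquad b\le\frac{0.11}{\chi^2}+\frac{1.1}{12\chi}\le\frac{0.202}\chi,\qquad \tau\Big(1+\frac\omega d\Big)\le0.3(\chi-1).$$

Using $\sigma\le\tau$, we find

$$\nu\le b+0.3(\chi-1)(b+t)\le\frac{0.202+0.161(\chi-1)}\chi\le0.202.$$

Proposition 4.1 applies, with $(1-2\nu)^{-2}\le2.82$ and

$$\gamma:=\frac q{(1-2\nu)^2}\le0.57.$$

We first show that $\eta_+<g/2$. By Lemmas 3.1(i) and 3.2,

$$\phi(\mathcal W^+,\mathcal E_0)\le\varphi+\|\hat Z\|_F\le t+2t\le1.$$

Lemma 3.1(ii) and (4.2) then give $\eta_+\le0.57\,(g/2)\tan1<g/2$.

The other inequality of Lemma 3.1(ii) gives

$$\eta_+(g-\eta_+)\le\gamma^2\eta(g-\eta).$$

The function $s\mapsto s(g-s)$ increases on $[0,g/2]$, so $\eta_+\le\eta$. It follows that $g-\eta_+\ge g-\eta$, and therefore

$$\varepsilon_+\le\gamma\varepsilon. \tag{4.11}$$

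In particular $\eta_+\le\rho$. Induction proves that all steps are well defined and that (4.9) holds. Convergence follows from $\delta\le\varepsilon$.

To obtain (4.10), insert into (4.11) the estimate

$$q=t^2\Big[1+\tau\omega\Big(\frac1d+\frac1\alpha\Big)\Big]+\frac{\sigma\omega t}d\le1.584\Big[1+\tau\omega\Big(\frac1g+\frac1\alpha\Big)\Big]\varepsilon^2+1.38\,\sigma\frac\omega g\,\varepsilon.$$

Statement (i) holds by the definition of $\sigma$, and (ii) follows from Lemma A.1. In case (iii) we have $q=t^2=(1+o(1))\varepsilon^2$ and $\nu\to0$, so (4.11) gives the claim. ∎

**Remark 4.1.** Theorem 4.2 implies Theorem 4.9 of [8]. By Lemma 3.1(i), the set $\{\eta\le\rho\}$ contains the ball

$$\delta\le\sqrt{\rho/(pL)},$$

and (4.10) gives $\delta_{k+1}=O(\delta_k^2)$. The radius of this ball decreases like $L^{-1/2}$, whereas the condition in [8] decreases like $\|S\|^{-1}$ and also involves $\triangle$. The first-order bound for the Ritz values in [8] is replaced by $0\le\theta_j-\lambda_j\le\eta\le pL\delta^2$.

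For the threshold rule with $\alpha\le g$ we have $\chi\le8(1+\tau)$. Thus $\rho\ge\rho_*/768$, where

$$\rho_*=\min\Big\{\frac\alpha{1+\tau},\ \frac g{(1+\tau)^2}\Big\}.$$

Up to an absolute factor, $\rho_*$ equals $\min\{\alpha/\sqrt\kappa,\ g/\kappa\}$. This dependence on the three parameters cannot be improved.

**Proposition 4.3.** *Let $0<\alpha\le g$ and $\kappa\ge1$ be given, and use the threshold rule. There is a problem with gap at least $g$ and with condition number of $B$ at most $\kappa$, together with a subspace satisfying $\eta\le6\rho_*$, for which one of the systems (2.1) has no solution.*

The proof is in Appendix B.2.

### 4.3. The exact radius for full windows

**Theorem 4.4.** *Let $B=I$ and use full windows. If $\eta<g/2$, then the step is well defined and*

$$\frac{\eta_+}{g-\eta_+}\le\Big(\frac\eta{g-\eta}\Big)^3. \tag{4.12}$$

*Consequently the iteration converges to $\mathcal E_0$ whenever $\eta_0<g/2$, with*

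$$\frac{\eta_k}{g-\eta_k}\le\Big(\frac{\eta_0}{g-\eta_0}\Big)^{3^k}.$$

*For every $S$ and every value of $\eta$ in $[0,g/2)$, some subspace gives equality in (4.12). For every $S$ and every value of $\eta_0$ in $[g/2,g)$, there is a start from which the iteration either breaks down or does not converge to $\mathcal E_0$.*

*Proof.* The corrections are the columns of $VZ$, where $MZ-Z\Theta=-R$. By Lemma 3.1(iii), this equation has a unique solution, and

$$\|Z\|^2\le\sum_j\|(M-\theta_j)^{-1}r_j\|^2\le\mu/d\le t^2.$$

The matrix $Y=U+VZ$ has rank $p$, and Lemma 3.2 applies with $K=I$ and $C=R^TZ$.

Choose $\xi$ between $\theta_p$ and $\lambda_{\min}(M)$. Then $M_0=M-\xi I$ and $\Theta_0=\xi I-\Theta$ are positive definite, and

$$-C=Z^TM_0Z+\Theta_0Z^TZ.$$

Put $F=ZT^{-1}=\tilde T^{-1}Z$, and define the positive semidefinite matrices

$$X_1=F^TM_0F,\qquad X_2=F\Theta_0F^T.$$

Since $Y^TY=T^2$ and $Y^TU=I$, we have $U_+^TSU_+=T\Theta T^{-1}+T^{-1}CT^{-1}$. Taking traces, and using that $T$ commutes with $Z^TZ$, we obtain

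$$\eta-\eta_+=\operatorname{tr}X_1+\operatorname{tr}X_2\ge0. \tag{4.13}$$

The same two matrices determine the new residual. Indeed, $FZ^T=ZF^T$ and $Z^TF=F^TZ$, so (3.2) becomes

$$R_+=-FCT^{-1}=ZX_1+X_2Z.$$

The Frobenius norm of a positive semidefinite matrix is at most its trace. Lemma 3.1(ii) and (4.13) therefore give

$$\sqrt{\eta_+(g-\eta_+)}\le\|R_+\|_F\le t\,(\eta-\eta_+). \tag{4.14}$$

Let $s=\sqrt{\eta/(g-\eta)}<1$, and define $s_+$ likewise. Then $\eta=gs^2/(1+s^2)$ and $t=s/(1-s^2)$. Inequality (4.14) reads $s_+(1-s^4)\le s(s^2-s_+^2)$, that is,

$$(s_+-s^3)(1+ss_+)\le0.$$

This proves (4.12).

For sharpness, take

$$\mathcal W=\operatorname{Span}\{x_1,\dots,x_{p-1},\ \cos\varphi\,x_p+\sin\varphi\,x_{p+1}\},\qquad \eta=g\sin^2\varphi.$$

Whenever the step is well defined, it leaves the first $p-1$ vectors unchanged and replaces the last by a multiple of $\cos^3\varphi\,x_p-\sin^3\varphi\,x_{p+1}$. For $0\le\varphi<\pi/4$ this gives equality in (4.12). For $\pi/4<\varphi<\pi/2$ the last vector approaches the direction of $x_{p+1}$, as long as the steps are defined. For $\varphi=\pi/4$, the nonzero vector $r_p$ lies in the kernel of the symmetric matrix $M-\theta_p$, so the last correction equation has no solution. ∎

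By Remark 2.1, the theorem holds for every admissible $B$ after the change of constraint (a). It also holds for symmetric definite pencils in variant (b).

### 4.4. The Petrov–Galerkin version

In this subsection we work over $\mathbb C$. The matrix $A$ is arbitrary, $B$ is Hermitian positive definite, and $S=B^{-1}A$. Let $\Lambda$ be a set of eigenvalues of $S$, and let $\mathcal E_0$ be the sum of their generalized eigenspaces, of dimension $p$. The distance $\delta$ is defined as before.

For $\mathcal W=\operatorname{ran}W$, let $S_{\mathcal W}$ be the operator on $\mathcal W$ whose matrix in the basis $W$ is $(W^*BW)^{-1}W^*AW$. This is the extraction proposed in [8, §5]. For each eigenvalue $\theta$ of $S_{\mathcal W}$, choose a basis $U_\theta$ of its generalized eigenspace and write $S_{\mathcal W}U_\theta=U_\theta\Theta_\theta$. Let $\mathcal W_\theta$ be the sum of the generalized eigenspaces of $S_{\mathcal W}$ for eigenvalues within distance $\alpha$ of $\theta$. Solve

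$$\operatorname{ran}(AY_\theta-BY_\theta\Theta_\theta)\subset B\mathcal W_\theta,\qquad \operatorname{ran}(Y_\theta-U_\theta)\perp B\mathcal W_\theta, \tag{4.15}$$

and put $\mathcal W^+=\sum_\theta\operatorname{ran}Y_\theta$.

If $S_{\mathcal W}$ is diagonalizable, then $\Theta_\theta=\theta I$ and (4.15) is exactly (2.1) with the Petrov–Galerkin pairs. The form (4.15) also covers the case in which there is no basis of Ritz vectors.

**Theorem 4.5.** *Suppose that $\alpha>0$ and that $\alpha\ne|\lambda-\lambda'|$ for all $\lambda,\lambda'\in\Lambda$. There are constants $\delta_*,c>0$ such that, whenever $\delta<\delta_*$, the step (4.15) is well defined and $\delta_+\le c\,\delta^2$. In particular, the iteration converges locally quadratically to $\mathcal E_0$.*

The hypothesis on $\alpha$ follows from conditions (4.6)–(4.7) of [8], so the theorem covers the case left open there. The proof, in Appendix B.3, applies the usual Sylvester equation argument for Newton's method [4, 5] to each group of Ritz values.

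## 5. Concluding remarks

In terms of the energy error, the guaranteed convergence region of BRQI is determined by the external gap, the windows and the conditioning of $B$. The norm of $A$ and the spacing of the wanted eigenvalues do not enter. For $B=I$ and any threshold $\alpha$, the condition is $\eta_0\le\min\{\alpha,g\}/12$. The quadratic term in (4.10) comes from the constraint $z_j\perp B\mathcal W_j$, and it disappears when that constraint is replaced by $z_j\perp\mathcal W_j$.

We have determined the exact radius only for full windows with $B=I$ and for the variants that reduce to this case. For threshold windows with $\alpha\le g$, the worst-case radius is determined up to an absolute factor. Theorem 4.5 has no explicit constants. All results assume that the correction equations are solved exactly.

## Appendix A. The effect of the constraint

**Lemma A.1.** *Let $z=Ua'+Ua''+Vf$, where $a'$ vanishes on $J_j$ and $a''$ vanishes outside $J_j$. If $z\perp B\mathcal W_j$, then*

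$$\|a''\|\le\tau\|a'\|+\sigma\|f\|.$$

*If $B\mathcal E_0=\mathcal E_0$, then $\sigma\le(\kappa-1)\delta$. This holds in particular when $A$ is symmetric.*

*Proof.* Let $U_J$ consist of the columns of $U$ with indices in $J_j$, and put $\Gamma=U_J(U_J^TBU_J)^{-1}U_J^TB$. The constraint gives $Ua''=-\Gamma Ua'-\Gamma Vf$.

We use the Kantorovich inequality [9] in the form

$$v^TBv\ge\frac{2\sqrt\kappa}{\kappa+1}\,\|v\|\,\|Bv\|.$$

For $v\neq0$, it says that the component $v'$ of $Bv$ orthogonal to $v$ has norm at most $\tau\,v^TBv/\|v\|$. Let $y\perp\mathcal W_j$, and suppose that $v=\Gamma y\ne0$. Then

$$v^TBv=y^TBv=y^Tv'\le\tau\|y\|\,v^TBv/\|v\|.$$

Thus $\|\Gamma y\|\le\tau\|y\|$ for all $y\perp\mathcal W_j$. We also have $\|\Gamma V\|\le\|B^{-1}\|\,\|U^TBV\|$, so $\|\Gamma V\|\le\sigma$. This proves the first claim.

If $B\mathcal E_0=\mathcal E_0$, then $B$ commutes with $\Pi$. For every real $c$,

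$$(I-P)BP=(I-P)\big[(B-cI)(P-\Pi)-(P-\Pi)(B-cI)\big].$$

Taking for $c$ the midpoint of the extreme eigenvalues of $B$ gives $\sigma\le(\kappa-1)\delta$. Finally, if $A$ is symmetric, then $BS=A=SB$, so $B\mathcal E_0=\mathcal E_0$. ∎

## Appendix B. Some proofs

### B.1. Proof of Proposition 2.3

Near $\mathcal E_0$, both windows are $\{1,2\}$. Write $\mathcal W=\operatorname{Span}\{e_1+s_1e_3,\ e_2+s_2e_3\}$ and $s=(s_1,s_2)$, so that $\delta=\|s\|/\sqrt{1+\|s\|^2}$. The Ritz pairs satisfy

$$u_j=e_j+s_je_3+O(\|s\|^2),\qquad \theta_j=\lambda_j+O(\|s\|^2).$$

By the proof of Proposition 4.1, $y_j=u_j+z_j$ satisfies

$$(S-\theta_j)y_j=C_{1j}u_1+C_{2j}u_2, \tag{B.1}$$

with $z_j=O(\|s\|)$ and $C=O(\|s\|)$. The third row of (B.1) shows that $e_3^Ty_j=O(\|s\|^2)$. Hence $e_3^Tz_j=-s_j+O(\|s\|^2)$. The constraint $z_j\perp B\mathcal W$ then gives $e_i^Tz_j=s_j/2+O(\|s\|^2)$ for $i=1,2$.

The first two rows of (B.1) now yield $C_{ij}=(\lambda_i-\lambda_j)s_j/2+O(\|s\|^2)$. Substituting this in the third row, and using that the upper block of $(y_1,y_2)$ is $I+O(\|s\|)$, we obtain

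$$s^+=s_1s_2\,\big(\tfrac16,\,-\tfrac14\big)+O(\|s\|^3).$$

On the open cone $1/2<|s_1/s_2|<1$ we have $|s_1s_2|\ge\frac25\|s\|^2$. For small $s$ in this cone, $|s_1^+/s_2^+|=2/3+O(\|s\|)$, and $\|s^+\|$ lies between two positive multiples of $\|s\|^2$. The intersection of the cone with a sufficiently small ball is therefore invariant and has the required properties. ∎

### B.2. Proof of Proposition 4.3

We first describe how a breakdown is produced. Suppose that $S$ is invertible, $(\theta_1,u_1)=(0,e_1)$ and $J_1=\{1\}$. Suppose also that $S^{-1}e_1$ is parallel to $ce_1+v$, where $v\perp e_1$, $\|v\|=1$ and $0\le c\le\tau$. Put

$$B=I-c\,(e_1v^T+ve_1^T)+2c^2vv^T,\qquad A=BS.$$

On $\operatorname{Span}\{e_1,v\}$ the eigenvalues of $B$ are $\sqrt{1+c^2}\,(\sqrt{1+c^2}\pm c)$. Any other eigenvalue is $1$, which lies between these two. Thus $B$ is positive definite, with condition number $(\sqrt{1+c^2}+c)^2\le\kappa$.

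The first condition in (2.1) forces $e_1+z_1$ to be a multiple of $ce_1+v$, which is orthogonal to $Be_1=e_1-cv$. The second condition requires $(e_1+z_1)^TBe_1=1$. Hence there is no solution. It remains to give two choices of $S$.

First take $p=1$, $\mathcal W=\operatorname{Span}\{e_1\}$ and

$$S=r\begin{pmatrix}0&1\\1&\tau\end{pmatrix},\qquad r=\frac g{\sqrt{\tau^2+4}}.$$

The gap is $g$, and $S^{-1}e_1$ is parallel to $(\tau,-1)^T$. Since $\lambda_2\ge g/2$,

$$\eta=-\lambda_1=\frac{r^2}{\lambda_2}\le\frac{2g}{\tau^2+4}\le\frac{5g}{2(1+\tau)^2}.$$

Next take $p=2$, $\mathcal W=\operatorname{Span}\{e_1,e_2\}$ and

$$S=\begin{pmatrix}0&0&r\\0&2\alpha&r\\r&r&m\end{pmatrix},\qquad m=g+4\alpha,\qquad r^2=\frac{2\alpha m}{1+\tau}.$$

Here $J_1=\{1\}$ and $\det S=-2\alpha r^2\ne0$. The vector $S^{-1}e_1$ is parallel to $(\tau,1,-2\alpha/r)^T$, so $c\le\tau$. Since $\lambda_2\le2\alpha$ and $\lambda_3\ge m$, the gap exceeds $g$. The trace of $S$ and the eigenvalue equation for $\lambda_3$ give

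$$\eta=\lambda_3-m=\frac{r^2}{\lambda_3}+\frac{r^2}{\lambda_3-2\alpha}\le\frac{3r^2}m=\frac{6\alpha}{1+\tau}.$$

One of the two examples has $\eta\le6\rho_*$. ∎

### B.3. Proof of Theorem 4.5

For $\lambda\in\Lambda$, fix a basis $U_\lambda^0$ of its generalized eigenspace, and write $SU_\lambda^0=U_\lambda^0\Theta_\lambda^0$. For small $\delta$, the subspace $\mathcal W$ has a basis within $O(\delta)$ of the union of these bases. In that basis the matrix of $S_{\mathcal W}$ is $\operatorname{diag}(\Theta_\lambda^0)+O(\delta)$.

The Riesz projectors for small fixed circles around the points of $\Lambda$ depend analytically on this matrix. Hence $\mathcal W$ is the direct sum of subspaces $\operatorname{ran}U_\lambda$, where

$$S_{\mathcal W}U_\lambda=U_\lambda\Theta_\lambda,\qquad U_\lambda=U_\lambda^0+O(\delta),\qquad \Theta_\lambda=\Theta_\lambda^0+O(\delta).$$

By the hypothesis on $\alpha$, for small $\delta$ all Ritz values near $\lambda$ have the same window space. A basis $W_\lambda$ of it consists of the blocks $U_{\lambda'}$ with $|\lambda'-\lambda|<\alpha$. Let $W_\lambda^0$ be the corresponding basis at $\delta=0$.

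Consider the square linear system in the unknowns $(Z,C)$,

$$SZ-Z\Theta_\lambda-W_\lambda C=-(SU_\lambda-U_\lambda\Theta_\lambda),\qquad W_\lambda^*BZ=0, \tag{B.2}$$

and put $Y_\lambda=U_\lambda+Z$. A change of basis in $\operatorname{ran}U_\lambda$ multiplies $Y_\lambda$ and $C$ on the right by the same invertible matrix. In a basis adapted to the generalized eigenspaces of $\Theta_\lambda$, the system splits into the equations (4.15) for the Ritz values near $\lambda$. It is therefore enough to study (B.2). Working with this system avoids any use of the conditioning of individual Ritz vectors.

At $\delta=0$ the homogeneous system has only the zero solution. Indeed, $\operatorname{ran}W_\lambda^0$ is invariant under $S$. The operator induced by $S$ on the quotient by this space does not have the eigenvalue $\lambda$, which is the only eigenvalue of $\Theta_\lambda^0$. The first equation thus gives $\operatorname{ran}Z\subset\operatorname{ran}W_\lambda^0$. The second gives $Z=0$, because $B$ is positive definite, and then $C=0$.

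For small $\delta$, (B.2) consequently has a uniformly bounded inverse. Its right side is $O(\delta)$, so $Z=O(\delta)$ and $C=O(\delta)$.

Let $\Pi'$ be the spectral projector of $S$ for the eigenvalues outside $\Lambda$. Since $\Pi'W_\lambda=O(\delta)$,

$$S\,\Pi'Y_\lambda-\Pi'Y_\lambda\Theta_\lambda=\Pi'W_\lambda C=O(\delta^2).$$

On matrices with columns in $\operatorname{ran}\Pi'$, this Sylvester operator is invertible at $\delta=0$ and has a uniformly bounded inverse nearby. Thus $\Pi'Y_\lambda=O(\delta^2)$.

Since also $Y_\lambda=U_\lambda^0+O(\delta)$, the blocks $Y_\lambda$ together form a basis of $\mathcal W^+$ whose smallest singular value is bounded below. Each of its columns lies within $O(\delta^2)$ of $\mathcal E_0$. Hence $\dim\mathcal W^+=p$ and $\delta_+=O(\delta^2)$. ∎

## References

[1] P.-A. Absil, R. Mahony, R. Sepulchre and P. Van Dooren, *A Grassmann–Rayleigh quotient iteration for computing invariant subspaces*, SIAM Rev., 44 (2002), pp. 57–73.

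[2] P.-A. Absil, R. Sepulchre, P. Van Dooren and R. Mahony, *Cubically convergent iterations for invariant subspace computation*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 70–96.

[3] R. Bhatia, *Matrix Analysis*, Springer, New York, 1997.

[4] F. Chatelin, *Simultaneous Newton's iteration for the eigenproblem*, Computing, Suppl. 5 (1984), pp. 67–74.

[5] J. W. Demmel, *Three methods for refining estimates of invariant subspaces*, Computing, 38 (1987), pp. 43–57.

[6] A. Edelman, T. A. Arias and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

[7] M. Fasi, S. Güttel, J. Liu and Y. Liu, *A sketched block Jacobi–Davidson method for large-scale symmetric eigenvalue problems*, arXiv:2612.31798, 2026.

[8] J.-L. Fattebert, *A block Rayleigh quotient iteration with local quadratic convergence*, Electron. Trans. Numer. Anal., 7 (1998), pp. 56–74.

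[9] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[10] A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, Moscow, 1986; English translation, arXiv:2612.00465, 2026.

[11] R. Lösche, H. Schwetlick and G. Timmermann, *A modified block Newton iteration for approximating an invariant subspace of a symmetric matrix*, Linear Algebra Appl., 275–276 (1998), pp. 381–400.

[12] Y. Notay, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

[13] B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, NJ, 1980.

[14] H. Schwetlick and U. Kandler, *Block Newton method and block Rayleigh quotient iteration for computing invariant subspaces of general complex matrices*, Linear Algebra Appl., 2017.
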